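\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}\par\smallskip}

\begin{document}

\title{\bf On the bang-bang property of null controls with rectangular
constraints imposed in a proper subset}
\author{Claude}
\date{Autonomous unpublished manuscript}
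\maketitle

\begin{abstract}
We consider time optimal null control of the heat equation when the $j$-th
Fourier coefficient of the control has its own bound $a_j$. The bang-bang
property of this problem was left open by G.~Wang and Y.~Xu. When the
eigenvalues $\lambda_j$ are simple and the control region couples every pair
of eigenfunctions, we show that existence and the bang-bang property hold for
all initial states if and only if a weighted observability inequality holds.
We prove this inequality on $C^1$ or convex domains when
$a_j\geq c\exp(-\lambda_j/\ln^{1+\e}(e+\lambda_j))$. For the same domains and
bounds we then drop all assumptions on the spectrum: for a generic control
region, the optimal control is unique and bang-bang for an open dense set of
initial states. With such bounds and controls on the whole domain, the
bang-bang property fails for every nonzero initial state.
\end{abstract}

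\section{Introduction}

Throughout this paper, $\Omega\subset\R^n$ is a bounded domain, and
$\chi_\omega$ is the characteristic function of a nonempty open set
$\omega\subset\Omega$. We deal with the equation
\begin{equation}\label{state}
\left\{\begin{array}{lll}
\partial_ty-\Delta y=\chi_\omega u&\mbox{in}&\Omega\times\R^+,\\
y=0&\mbox{on}&\partial\Omega\times\R^+,\\
y(\cdot,0)=y_0&\mbox{in}&\Omega,
\end{array}\right.
\end{equation}
whose solution is written $y(t;u,y_0)$. The symbols $\la\cdot,\cdot\ra$ and
$\|\cdot\|$ refer to the real space $L^2(\Omega)$, and $e^{t\Delta}$ is the
Dirichlet heat semigroup.

Wang and Xu \cite{WX} found that, when finitely many modes are to be steered
to zero, a local control can have a bang-bang property which a global control
lacks. Our aim is to establish the following: {\it on regular domains, and
for bounds that do not decay too fast, this advantage persists when the whole
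state is steered to zero. For generic control regions and initial states, it
persists even when eigenvalues are multiple.}

We first formulate the problem. Fix an orthonormal basis $\{\xi_i\}_{i\geq1}$
of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues
$0<\lambda_1<\lambda_2\leq\cdots$. Let $m\in\{2,3,\dots,\infty\}$ and
$k\in\{1,2,\dots,\infty\}$. Denote by $H$ the closed span of
$\{\xi_i\}_{i\leq m}$. The target is $\cS_m=H^\perp$, so that
$\cS_\infty=\{0\}$. Given a square summable sequence $a=\{a_j\}_{j\leq k}$ of
positive numbers, put
$$
\cU=\Bigl\{\sum_{j\leq k}u_j(\cdot)\xi_j\Bigm|
u_j:\R^+\to[-a_j,a_j]\mbox{ is measurable for each }j\Bigr\}.
$$
The problem reads
$$
(\cP)\qquad T^*(y_0)=\inf\bigl\{t\geq0\bigm|y(t;u,y_0)\in\cS_m
\mbox{ for some }u\in\cU\bigr\}.
$$
Only the projection of $y_0$ onto $H$ matters, so initial states will be taken
in $H$. Optimal controls are regarded as functions on $(0,T^*(y_0))$. Problem
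$(\cP)$ has the {\it bang-bang property} at $y_0\neq0$ if every optimal
control satisfies $|u_j(t)|=a_j$ for each $j\leq k$ and almost every $t$.

The main theorem of \cite{WX} (Theorems 3.1 and 3.4 there) gives existence and
the bang-bang property for {\it finite} $m$ and $k$, under two conditions:
\begin{itemize}
\item {\bf (D1)} The numbers $\lambda_i$, $i\leq m$, are pairwise distinct.
\item {\bf (D2)} $\la\chi_\omega\xi_i,\xi_j\ra\neq0$ whenever $i\leq m$ and
$j\leq k$.
\end{itemize}
For $m=k=\infty$, existence was studied by L\"u and Wang \cite{LW}, and it
requires some restriction on $a$. Remark 4.3 of \cite{WX} asks which
conditions give the bang-bang property in that case. We know of no earlier
answer. The property is well understood when $\cU$ is defined by a ball or by
pointwise bounds (see \cite{MS,Wang,KW,AEWZ,WXZ,WZ}). The usual argument, due
to Mizel and Seidman \cite{MS}, builds a null control from the slack left by a
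control that is not bang-bang. Here the slack may lie in a single component.
For $n\geq2$ and simple spectrum, no finite number of components gives null
controllability (see Lemma \ref{finite}), so that argument does not apply.

To state our results, we introduce the seminorm
$$
p(f)=\sum_{j\leq k}a_j|\la\chi_\omega f,\xi_j\ra|\leq\|a\|_{l^2}\|f\|
$$
and two more conditions:
\begin{itemize}
\item {\bf (O)} For each $T>0$ there is $C(T)>0$ such that
$$\|e^{T\Delta}f\|\leq C(T)\int_0^Tp(e^{t\Delta}f)\,dt\quad\mbox{for all }f\in H.$$
\item {\bf (A)} $k=\infty$ and $\int_1^\infty w(\lambda)\lambda^{-2}d\lambda<\infty$,
where
$$w(\lambda)=\max\bigl(\{0\}\cup\{\ln(1/a_j)\mid\lambda_j\leq\lambda\}\bigr).$$
\end{itemize}
Condition (A) holds if $a_j\geq c\exp(-\lambda_j/\ln^{1+\e}(e+\lambda_j))$ for
some $c,\e>0$. It covers $a_j=j^{-s}$ with $s>1/2$, and
$a_j=\exp(-\lambda_j^\gamma)$ with $0<\gamma<1$. We call $\Omega$ {\it regular}
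if it is Lipschitz and locally star-shaped in the sense of \cite{AEWZ}. All
bounded $C^1$ domains and all bounded convex domains are regular.

Our results can be summarized in four statements.

\smallskip
$(a)$ Let $\omega=\Omega$ and $m=\infty$, and assume (A). Then uniqueness and
the bang-bang property fail at every $y_0\neq0$ (Theorem \ref{global}).

\smallskip
$(b)$ Let $m$ and $k$ be finite or infinite, and assume (D1) and (D2). Then
existence and the bang-bang property hold at all $y_0\neq0$ if and only if (O)
holds, and in that case the optimal control is unique (Theorem \ref{main}).
For finite $m$, (O) is automatic, which recovers the theorem of \cite{WX}. For
$m=\infty$, it holds whenever $\Omega$ is regular and $a$ satisfies (A)
(Theorem \ref{obs}).

\smallskip
$(c)$ Let $m=\infty$, let $\Omega$ be any regular domain, with no assumption
on its spectrum, and assume (A). For a generic open set $\omega$, all but
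finitely many components of the optimal controls are bang-bang at every
$y_0\neq0$. Moreover, the optimal control is unique and bang-bang for all
$y_0$ in an open dense subset of $L^2(\Omega)$ (Theorem \ref{every}).

\smallskip
$(d)$ Let $m=\infty$ and $\Omega=(0,\pi)$. Under (D2), condition (O) is
equivalent to $\ln p(\xi_i)=o(\lambda_i)$. If $a_j=\exp(-\lambda_j^\gamma)$
with $\gamma>1$, then a generic $\omega$ satisfies (D2), and yet some optimal
control is not bang-bang (Theorem \ref{oneD}). Thus the exponent $1$ in the
range allowed by (A) cannot be raised.

\smallskip
The word generic is meant in the sense of Baire and is made precise in
Section~4. If $n\geq2$ and the reciprocals of the distinct eigenvalues have a
divergent sum, as in a square, then $\omega$ in $(c)$ can be a small smooth
deformation of any ball compactly contained in $\Omega$. The proof of $(c)$
uses a property of eigenfunctions which extends \cite[Theorem 4.2]{WX} from the
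entries of the matrix $(\la\chi_\omega\xi_i,\xi_j\ra)$ to all its minors. It
also turns the obstacle mentioned above into a tool: if the bang-bang property
failed on an open set of initial states, then finitely many components would
control more states than they can.

\section{Problem $(\cP)$ when $\omega=\Omega$}

Here the modes decouple, and the computation in \cite[Theorem 2.4]{WX} carries
over. With infinitely many modes, no initial state escapes its conclusion.

\begin{Theorem}\label{global}
Let $\omega=\Omega$ and $m=\infty$, and assume (A). For every $y_0\neq0$,
Problem $(\cP)$ has infinitely many optimal controls. For one of them, all but
finitely many components vanish on $(T^*(y_0)/2,T^*(y_0))$.
\end{Theorem}

\begin{proof}
The $i$-th mode solves $\dot y_i+\lambda_iy_i=u_i$. Under the constraint
$|u_i|\leq a_i$, the least time at which it can vanish is
$$
T_i=\frac1{\lambda_i}\ln\Bigl(1+\frac{\lambda_i}{a_i}|\la y_0,\xi_i\ra|\Bigr).
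$$
With $u_i=-a_i\sgn\la y_0,\xi_i\ra\,\chi_{(0,T_i)}$, it vanishes on
$[T_i,\infty)$. As $w$ is nondecreasing, we have
$w(\lambda)/\lambda\leq\int_\lambda^\infty w(s)s^{-2}ds\to0$ when
$\lambda\to\infty$. Hence
$$
T_i\leq\lambda_i^{-1}\bigl(\ln(1+\lambda_i\|y_0\|)+w(\lambda_i)\bigr)\to0.
$$
Therefore $T^*=T^*(y_0)$ equals $\max_iT_i>0$, and $\sum_iu_i\xi_i$ is an
optimal control of the stated kind. Now fix $i$ with $T_i<T^*$. We get another
optimal control by adding to $u_i$ any $v$ supported in $(T_i,T^*)$ with
$|v|\leq a_i$ and $\int e^{\lambda_it}v(t)\,dt=0$.
\end{proof}

\section{Problem $(\cP)$ when $\omega$ is a proper subset of $\Omega$}

Let $\sigma$ be the set of {\it distinct} eigenvalues. For $\lambda\in\sigma$,
let $E_\lambda$ be the eigenspace, $d(\lambda)$ its dimension, and $P_\lambda$
the orthogonal projection onto it. Let $\Pi$ be the orthogonal projection onto
$H$. For $T\geq0$, set
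$$
\cC_T=\{y_0\in H\mid y(T;u,y_0)\in\cS_m\mbox{ for some }u\in\cU\},
\qquad X_T=\bigcup_{N\in\N}N\cC_T.
$$
These sets increase with $T$, because a control can be extended by zero. We
start with a standard duality argument.

\begin{Lemma}\label{dual}
$(i)$ A state $y_0\in H$ lies in $\cC_T$ if and only if
\begin{equation}\label{polar}
\la y_0,e^{T\Delta}f\ra\leq\int_0^Tp(e^{t\Delta}f)\,dt\quad\mbox{for all }f\in H.
\end{equation}
In particular, $\cC_T$ is closed, convex and symmetric.

$(ii)$ If $y_0\neq0$ and $T^*(y_0)<\infty$, then $T^*(y_0)>0$ and an optimal
control exists.

$(iii)$ Condition (O) holds if and only if $\cC_T$ is a neighborhood of $0$ in
$H$ for each $T>0$. In that case $T^*$ is finite and continuous on $H$.
\end{Lemma}

\begin{proof}
The restrictions to $(0,T)$ of the elements of $\cU$ form a bounded, closed,
convex and symmetric subset of $L^2(0,T;L^2(\Omega))$. So
$R_T=\{\Pi y(T;u,0)\mid u\in\cU\}$ is weakly compact, convex and symmetric.
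For $f\in H$,
$$
\la y(T;u,0),f\ra=\int_0^T\sum_{j\leq k}u_j(t)
\la\chi_\omega e^{(T-t)\Delta}f,\xi_j\ra\,dt.
$$
The maximum of this expression over $\cU$ is the right side of (\ref{polar}).
Since $y_0\in\cC_T$ means $e^{T\Delta}y_0\in R_T$, the separation theorem
gives $(i)$. Letting $T$ decrease to $T^*(y_0)$ in (\ref{polar}), we get
$y_0\in\cC_{T^*(y_0)}$. As $\cC_0=\{0\}$, this proves $(ii)$.

By $(i)$, the inequality in (O) says exactly that $\cC_T$ contains the ball of
radius $1/C(T)$ about $0$. Assume (O). Every free solution eventually enters
$\cC_1$, so $T^*$ is finite. It is lower semicontinuous because
$\{T^*\leq T\}=\cC_T$ is closed. If $u$ is optimal for $y_0$ and $T=T^*(y_0)$,
then $\Pi y(T;u,y_1)=e^{T\Delta}(y_1-y_0)$. Given $\e>0$, this state lies in
$\cC_\e$ for $y_1$ near $y_0$, and then $T^*(y_1)\leq T+\e$.
\end{proof}

We next need a maximum principle. As in \cite{WXZ,WZ}, where the constraint is
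a ball, the adjoint state must be allowed to blow up at the final time. We
reverse time, and let $Y$ be the space of functions $\psi:(0,\infty)\to H$
such that
$$
\psi(t+s)=e^{s\Delta}\psi(t)\quad\mbox{for all }t,s>0,\qquad
\int_0^1p(\psi(t))\,dt<\infty.
$$
For $\psi\in Y$, the vector
$\psi_\lambda=e^{\lambda t}P_\lambda\psi(t)\in E_\lambda\cap H$ does not depend
on $t$. The Dirichlet series
$$
\la\chi_\omega\xi_j,\psi(t)\ra=\sum_{\lambda\in\sigma}e^{-\lambda t}
\la\chi_\omega\xi_j,\psi_\lambda\ra
$$
converges absolutely for $t>0$, so it is real analytic there. It vanishes
identically exactly when $j$ belongs to
$$
J(\psi)=\{j\leq k\mid\la\chi_\omega\xi_j,\psi_\lambda\ra=0
\mbox{ for all }\lambda\in\sigma\}.
$$

\begin{Lemma}\label{pairing}
Let $T>0$, $u\in\cU$ and $y(T;u,y_0)\in\cS_m$. Then for each $\psi\in Y$,
\begin{equation}\label{pair}
\la y_0,\psi(T)\ra=-\int_0^T\la\chi_\omega u(t),\psi(T-t)\ra\,dt.
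\end{equation}
\end{Lemma}

\begin{proof}
The identity $\la y(T;u,y_0),\psi(\e)\ra=0$ is (\ref{pair}) for the function
$\psi(\cdot+\e)$. Since $|\la\chi_\omega u(t),f\ra|\leq p(f)$, it remains to
see that $\int_0^Tp(\psi(t+\e)-\psi(t))\,dt\to0$ as $\e\to0$. For $\e<\delta$,
the integral over $(0,\delta)$ is at most $2\int_0^{2\delta}p(\psi)\,dt$, which
is small with $\delta$. On $[\delta,T]$ the integrand tends to zero uniformly.
\end{proof}

We call $\psi\in Y$ a {\it multiplier} of $y_0\neq0$ if
\begin{equation}\label{mult}
\la y_0,\psi(T)\ra=\int_0^{T}p(\psi(t))\,dt=1,\quad\mbox{where }T=T^*(y_0).
\end{equation}

\begin{Lemma}\label{maxp}
Assume (O). Let $y_0\in H\setminus\{0\}$ and $T=T^*(y_0)$.

$(i)$ The state $y_0$ has a multiplier.

$(ii)$ If $y_\nu\to y_0$ and $\psi^\nu$ is a multiplier of $y_\nu$, then a
subsequence of $\{\psi^\nu\}$ converges in $H$, at every $t>0$, to a
multiplier of $y_0$.

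$(iii)$ Let $\psi$ be any multiplier of $y_0$ and $u$ any optimal control. For
each $j\notin J(\psi)$,
\begin{equation}\label{sign}
u_j(t)=-a_j\sgn\la\chi_\omega\xi_j,\psi(T-t)\ra\in\{-a_j,a_j\}
\quad\mbox{for a.e. }t\in(0,T),
\end{equation}
and $u_j$ switches finitely often on each interval $[0,T']$ with $T'<T$.
\end{Lemma}

\begin{proof}
Consider sequences $y_\nu\to y_0$, $T_\nu\to T$ and $\psi^\nu\in Y$ with
\begin{equation}\label{approx}
\int_0^{T_\nu}p(\psi^\nu)\,dt\leq1=\la y_\nu,\psi^\nu(T_\nu)\ra.
\end{equation}
For $0<t\leq T_\nu$, (O) gives
$\|\psi^\nu(t)\|\leq C(t/2)\int_{t/2}^tp(\psi^\nu)\,ds\leq C(t/2)$. The
operators $e^{t\Delta}$, $t>0$, are compact contractions. So a diagonal
subsequence converges, uniformly on each $[\delta,\infty)$ with $\delta>0$, to
a function $\psi$. By Fatou's lemma, $\psi\in Y$ and
$\int_0^Tp(\psi)\,dt\leq1=\la y_0,\psi(T)\ra$. Lemma \ref{pairing}, applied to
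an optimal control, gives the opposite inequality. Thus $\psi$ is a multiplier
of $y_0$.

Taking $T_\nu=T^*(y_\nu)$ proves $(ii)$, since $T^*$ is continuous. For $(i)$,
take $y_\nu=y_0$ and let $T_\nu<T$ tend to $T$. As $y_0\notin\cC_{T_\nu}$, some
$f_\nu\in H$ violates (\ref{polar}) at time $T_\nu$. A positive multiple of
$e^{t\Delta}f_\nu$ then satisfies (\ref{approx}).

For $(iii)$, put $g_j(t)=\la\chi_\omega\xi_j,\psi(T-t)\ra$. By (\ref{pair}) and
(\ref{mult}),
$$
\sum_{j\leq k}\int_0^T\bigl(a_j|g_j|+u_jg_j\bigr)\,dt=0.
$$
Every integrand is nonnegative, so it vanishes almost everywhere. If
$j\notin J(\psi)$, then $g_j$ is a nonzero analytic function on $(-\infty,T)$,
and the claim follows.
\end{proof}

The next lemma goes in the converse direction. That a positive minimal time of
controllability can obstruct the bang-bang property was observed, for ball
constraints, in \cite{WZ}.

\begin{Lemma}\label{converse}
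Suppose that the bang-bang property holds at every $y_0\neq0$ with
$T^*(y_0)<\infty$. Then $X_T$ is the same for all $T>0$.
\end{Lemma}

\begin{proof}
Fix $T>0$. Let $Z$ consist of the pairs $(y_0,u)$, with $y_0\in H$ and
$u=\sum_{j\leq k}u_j\xi_j$ defined on $(0,T)$, for which $y(T;u,y_0)\in\cS_m$
and the norm
$$\|y_0\|+\sup_{j\leq k}a_j^{-1}\|u_j\|_{L^\infty(0,T)}$$
is finite. This is a Banach space. If $(y_0,u)\in Z$ has norm at most $1/2$,
then $T^*(y_0)<T$. Indeed, $u$ would otherwise be an optimal control that is
not bang-bang. Hence $Z$ is the union of the closed, convex and symmetric sets
$$
\{(y_0,u)\in Z\mid y_0\in N\cC_{T-T/N}\},\qquad N=2,3,\dots.
$$
By Baire's theorem, one of them is a neighborhood of $0$. So $X_T=X_{T-\delta}$
for some $\delta\in(0,T)$.

Let $h\geq0$, and let a multiple $u$ of an element of $\cU$ steer $y_0$ to
$\cS_m$ at time $T+h$. Then $\Pi y(h;u,y_0)\in X_T=X_{T-\delta}$, so
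$y_0\in X_{T+h-\delta}$. Thus $X_{T+h}=X_{T+h-\delta}$. Taking
$h=\delta,2\delta,\dots$, we find $X_T=\bigcup_{t>0}X_t$.
\end{proof}

\begin{Theorem}\label{main}
Let $m$ and $k$ be finite or infinite, and assume (D1) and (D2). The following
are equivalent:

$(i)$ At every $y_0\in H\setminus\{0\}$, Problem $(\cP)$ has an optimal control
and has the bang-bang property.

$(ii)$ Condition (O) holds.

\noindent When they hold, the optimal control is unique, and each of its
components switches finitely often on every $[0,T']$ with $T'<T^*(y_0)$. They
always hold if $m<\infty$.
\end{Theorem}

\begin{proof}
Assume (O). Optimal controls exist by Lemma \ref{dual}. Let $\psi$ be a
multiplier of $y_0$. Some $\psi_\lambda$ is nonzero, and by (D1) it is a
multiple of a single $\xi_i$ with $i\leq m$. By (D2), $J(\psi)$ is empty. So
Lemma \ref{maxp}$(iii)$ determines every component of every optimal control.
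This gives $(i)$, uniqueness, and the statement on switchings.

Assume $(i)$. By Lemma \ref{converse}, $X_T=H$ for each $T>0$. Baire's theorem
shows that $\cC_T$ is a neighborhood of $0$, which is (O).

Finally, let $m<\infty$. If $\int_0^Tp(e^{t\Delta}f)\,dt=0$ and $f\in H$, then
$\sum_{i\leq m}e^{-\lambda_it}\la f,\xi_i\ra\la\chi_\omega\xi_i,\xi_1\ra$
vanishes on $(0,T)$, so $f=0$ by (D1) and (D2). The integral is therefore a
norm on the finite dimensional space $H$, and (O) follows.
\end{proof}

To verify (O) for $m=\infty$, we recall the Lebeau--Robbiano spectral
inequality in the form of \cite[Theorem 3]{AEWZ}. Put
$\cE_\lambda=\sum_{\mu\in\sigma,\,\mu\leq\lambda}P_\mu$. {\it If $\Omega$ is
regular and $\omega$ is nonempty and open, there is $N>0$ such that}
\begin{equation}\label{LR}
\|\cE_\lambda f\|\leq Ne^{N\sqrt\lambda}\|\chi_\omega\cE_\lambda f\|
\quad\mbox{\it for all }f\in L^2(\Omega)\mbox{ \it and }\lambda>0.
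\end{equation}
Step 2 below is the method of \cite{LR}, in the telescoping form of
\cite{Miller}. Versions of it for more general growth rates appear in
\cite{DM,Log}.

\begin{Theorem}\label{obs}
Let $\Omega$ be regular, and assume (A). Then (O) holds for every $m$ and
every nonempty open $\omega$. If (D1) and (D2) also hold, then for each
$y_0\in H\setminus\{0\}$, Problem $(\cP)$ has a unique optimal control, and
this control is bang-bang.
\end{Theorem}

\begin{proof}
By Theorem \ref{main}, only (O) has to be proved. We do this in two steps.

\step{Step 1. There is $C>0$ such that, with
$W(\lambda)=w(\lambda)+C\sqrt\lambda$,}
\begin{equation}\label{low}
\|f\|\leq e^{W(\lambda)}\bigl(p(f)+\|f-\cE_\lambda f\|\bigr)
\quad\mbox{for all }f\in L^2(\Omega),\ \lambda\geq1.
\end{equation}

For $g=\cE_\lambda f$ we have
$$
\|\chi_\omega g\|^2=\sum_{\lambda_j\leq\lambda}\la\chi_\omega g,\xi_j\ra
\la g,\xi_j\ra\leq e^{w(\lambda)}p(g)\|g\|.
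$$
With (\ref{LR}), this gives $\|g\|\leq N^2e^{2N\sqrt\lambda+w(\lambda)}p(g)$.
Now use $\|f\|\leq\|g\|+\|f-g\|$ and $p(g)\leq p(f)+\|a\|_{l^2}\|f-g\|$.

\step{Step 2. Proof of (O).}

For $l\in\N$, set
$$
\tau_l=2^{-l}\bigl(1+W(2^{l+1})\bigr),\qquad t_l=2\sum_{q\geq l}\tau_q,
\qquad\kappa_l=2^{-l}e^{-W(2^l)}.
$$
The series converges by (A), since
$2^{-l-1}w(2^l)\leq\int_{2^l}^{2^{l+1}}w(\lambda)\lambda^{-2}d\lambda$. So
$t_l\to0$. Let $x_l=\|e^{t_l\Delta}f\|$. For $t\in(t_l-\tau_l,t_l)$ we have
$t-t_{l+1}\geq\tau_l$, and (\ref{low}) with $\lambda=2^l$ yields
$$
x_l\leq\|e^{t\Delta}f\|\leq e^{W(2^l)}
\bigl(p(e^{t\Delta}f)+e^{-2^l\tau_l}x_{l+1}\bigr).
$$
Average over these $t$ and multiply by $\kappa_l$. Since $2^l\tau_l\geq1$ and
$2^{-l}e^{-2^l\tau_l}\leq\kappa_{l+1}$, we obtain
$$
\kappa_lx_l-\kappa_{l+1}x_{l+1}\leq\int_{t_{l+1}}^{t_l}p(e^{t\Delta}f)\,dt.
$$
Given $T>0$, choose $L$ with $t_L\leq T$ and sum over $l\geq L$. As
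$\kappa_lx_l\to0$ and $\|e^{T\Delta}f\|\leq x_L$, (O) holds with
$C(T)=1/\kappa_L$.
\end{proof}

In the rest of this section, $m=k=\infty$ and (D1) is dropped. In a multiple
eigenspace, each $\chi_\omega\xi_j$ is orthogonal to some nonzero vector. So no
choice of $\omega$ makes $J(\psi)$ empty for all nonzero $\psi\in Y$, and we
must find out which $\psi$ actually occur as multipliers. We use two
conditions.
\begin{itemize}
\item {\bf (D3)} Every minor of the infinite matrix
$(\la\chi_\omega\xi_i,\xi_j\ra)_{i,j\geq1}$ is nonzero.
\item {\bf (D4)} Either $\sum_{\lambda\in\sigma}1/\lambda=\infty$, or for all
$j,r\in\N$ there is $\lambda\in\sigma$ with $d(\lambda)\geq r$ and
$\|P_\lambda(\chi_\omega\xi_j)\|<e^{-\lambda^2}$.
\end{itemize}

For a finite set $J\subset\N$, a {\it $J$-control} on $(0,T)$ is a function
$v=\sum_{l\in J}v_l\xi_l$ with $v_l\in L^\infty(0,T)$. Put
$\hat v_l(z)=\int_0^Te^{zt}v_l(t)\,dt$. If $y(T;v,y_0)=0$, then projecting
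Duhamel's formula onto $E_\mu$ gives
\begin{equation}\label{moment}
\sum_{l\in J}\hat v_l(\mu)P_\mu(\chi_\omega\xi_l)=-P_\mu y_0
\quad\mbox{for all }\mu\in\sigma.
\end{equation}
The following obstruction of M\"untz type is classical in substance (see
\cite{AI}). We prove the version that we need.

\begin{Lemma}\label{finite}
Suppose that $\sum_{\lambda\in\sigma}1/\lambda=\infty$. Let $J$ be finite and
$T>0$. For each $\lambda\in\sigma$, let $e_\lambda\in E_\lambda$ be a unit
vector. Then some $e_\lambda$ cannot be steered to zero at time $T$ by a
$J$-control.
\end{Lemma}

\begin{proof}
Suppose that each $e_\lambda$ is steered to zero by a $J$-control $v^\lambda$.
Put $V^\lambda(z)=(\hat v^\lambda_l(z))_{l\in J}$ and
$c_\mu=(\la\chi_\omega\xi_l,e_\mu\ra)_{l\in J}$. By (\ref{moment}),
\begin{equation}\label{bi}
V^\lambda(\mu)\cdot c_\mu=-\delta_{\lambda\mu}\quad\mbox{for all }
\lambda,\mu\in\sigma.
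\end{equation}
Let $q$ be the maximum, over $z\in\mathbb C$, of the dimension of the span of
$\{V^\lambda(z)\}_{\lambda\in\sigma}$. Then $1\leq q\leq|J|$. Choose
$\mu_1,\dots,\mu_q\in\sigma$ and a $q\times q$ minor $D(z)$ of the matrix
$(V^{\mu_1}(z),\dots,V^{\mu_q}(z))$ which is not identically zero.

Let $\mu\in\sigma\setminus\{\mu_1,\dots,\mu_q\}$. If $D(\mu)\neq0$, then
$V^\mu(\mu)$ is a linear combination of the vectors $V^{\mu_s}(\mu)$, by the
maximality of $q$. This contradicts (\ref{bi}), so $D(\mu)=0$. But
$e^{-qTz}D(z)$ is a nonzero bounded holomorphic function in the right
half-plane. By the Blaschke condition, the reciprocals of its zeros in
$[1,\infty)$ have a finite sum. This contradicts the hypothesis.
\end{proof}

\begin{Theorem}\label{multiple}
Let $m=k=\infty$, and assume (O) and (D3).

$(i)$ For each $y_0\neq0$, optimal controls exist, and there is a finite set
$J\subset\N$ with the following property. For $j\notin J$, the $j$-th
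component is the same for all optimal controls, and $|u_j|=a_j$ almost
everywhere.

$(ii)$ If (D4) also holds, then the optimal control is unique and bang-bang
for all $y_0$ in an open dense subset of $L^2(\Omega)$.
\end{Theorem}

\begin{proof}
By (D3), for each $\lambda\in\sigma$,
\begin{equation}\label{indep}
\mbox{any $d(\lambda)$ of the vectors }P_\lambda(\chi_\omega\xi_l),\ l\in\N,
\mbox{ form a basis of }E_\lambda.
\end{equation}
A multiplier $\psi$ has some $\psi_\lambda\neq0$, and (\ref{indep}) gives
$|J(\psi)|<d(\lambda)$. So $(i)$ follows from Lemmas \ref{dual} and
\ref{maxp}. The proof of $(ii)$ takes three steps.

\step{Step 1. Let $\psi^0$ and $\psi^1$ be multipliers of $y_0$ and $y_1$.
Suppose that $y_1-y_0$ is orthogonal to $\psi^0(t)$ and $\psi^1(t)$ for all
$t>0$. Then $y_1-y_0$ is steered to zero at time $T^*(y_0)$ by a
$J(\psi^0)$-control $v$ with $|v_l|\leq2a_l$.}

Write $T_0=T^*(y_0)$ and $T_1=T^*(y_1)$, and let $u^0$ and $u^1$ be optimal
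controls. Suppose that $T_1<T_0$. Extend $u^1$ by zero and apply
Lemma \ref{pairing} at time $T_0$:
$$
1=\la y_0,\psi^0(T_0)\ra=\la y_1,\psi^0(T_0)\ra
\leq\int_{T_0-T_1}^{T_0}p(\psi^0)\,dt.
$$
Since $J(\psi^0)\neq\N$, analyticity gives $p(\psi^0)>0$ almost everywhere. So
the last integral is less than $1$, a contradiction. By symmetry, $T_0=T_1$.
It follows that $\psi^0$ is a multiplier of $y_1$ as well. By (\ref{sign}),
$u^1_l=u^0_l$ for all $l\notin J(\psi^0)$. We take $v=u^1-u^0$.

\step{Step 2. Let $\cB_j$ be the set of nonzero states which have a multiplier
$\psi$ with $j\in J(\psi)$. Then $\cB_j$ is nowhere dense.}

The condition $j\in J(\psi)$ means that $\psi(t)\perp\chi_\omega\xi_j$ for all
$t>0$. So $\cB_j$ is closed in $L^2(\Omega)\setminus\{0\}$, by
Lemma \ref{maxp}$(ii)$. Suppose that it contains a closed ball with center
$y_0$ and radius $\delta>0$. Fix a multiplier $\psi^0$ of $y_0$ with
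$j\in J(\psi^0)$, and put $J=J(\psi^0)$ and $T=T^*(y_0)$. By (\ref{indep}), we
can define
$$
e_\lambda=P_\lambda(\chi_\omega\xi_j)/\|P_\lambda(\chi_\omega\xi_j)\|,
\qquad\lambda\in\sigma.
$$
Whenever $j\in J(\psi)$, we have $\psi(t)\perp e_\lambda$ for all $t>0$. Hence
Step 1 applies to $y_0$ and $y_1=y_0+\delta e_\lambda\in\cB_j$. It shows that
each $\delta e_\lambda$ is steered to zero at time $T$ by a $J$-control
$v^\lambda$ with $|v_j^\lambda|\leq2a_j$. Neither $T$ nor the finite set $J$
depends on $\lambda$.

Under the first alternative of (D4), this contradicts Lemma \ref{finite}.
Under the second, there are arbitrarily large $\lambda\in\sigma$ with
$d(\lambda)\geq|J|$ and $\|P_\lambda(\chi_\omega\xi_j)\|<e^{-\lambda^2}$. For
such $\lambda$, (\ref{indep}) lets us compare the coefficients of
$P_\lambda(\chi_\omega\xi_j)$ in (\ref{moment}), with $\mu=\lambda$ and initial
state $\delta e_\lambda$. We get
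$$
\delta=|\hat v^\lambda_j(\lambda)|\,\|P_\lambda(\chi_\omega\xi_j)\|
\leq2a_jTe^{\lambda T-\lambda^2},
$$
which is false for large $\lambda$.

\step{Step 3. The union of the sets $\cB_j$ is nowhere dense.}

Let $\cB$ be the set of nonzero states which have a multiplier $\psi$ with
$\psi(t)\perp\xi_1$ for all $t>0$. It is closed in
$L^2(\Omega)\setminus\{0\}$, by Lemma \ref{maxp}$(ii)$. It contains every
$\cB_j$, because $\lambda_1$ is simple and $\la\chi_\omega\xi_j,\xi_1\ra\neq0$.

Suppose that $\cB$ contains an open ball. By Step 2 and Baire's theorem, this
ball contains a point $y_0$ that lies in no $\cB_j$. Every multiplier $\psi^0$
of $y_0$ then has $J(\psi^0)=\varnothing$. For small $s>0$, both $y_0$ and
$y_0+s\xi_1$ are in $\cB$. By Step 1, the zero control steers $s\xi_1$ to zero,
which is absurd.

Thus the complement of $\cB\cup\{0\}$ is open and dense. At each of its
points, (\ref{sign}) holds for all $j$. This proves $(ii)$.
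\end{proof}

\section{More on the conditions (D1)--(D4) and (A)}

We first show that many control regions satisfy (D3) and (D4), and deduce
statement $(c)$. We then examine the decay condition on an interval. Some open
questions close the section.

Let $\cO$ be the family of nonempty open sets $\omega\subset\Omega$ with
Lebesgue measure $|\omega|<|\Omega|$. For a nonempty compact set
$F\subset\Omega$ and a number $c$ with $|F|<c\leq|\Omega|$, put
$$
\cN(F,c)=\{\omega\in\cO\mid F\subset\omega,\ |\omega|<c\}.
$$
These sets are nonempty and cover $\cO$. Two of them intersect in the empty set
or in $\cN(F\cup F',\min\{c,c'\})$. So they are a base for a topology on $\cO$.
By inner regularity of the measure, the map $\omega\mapsto\chi_\omega$ is
continuous into $L^1(\Omega)$. We say that a property holds for {\it generic}
$\omega$ if it holds on a countable intersection of open dense subsets of
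$\cO$. We also write $\cD=\{\rho\in L^\infty(\Omega)\mid0\leq\rho\leq1\}$, and
give this set the weak$^*$ topology.

\begin{Lemma}\label{baire}
$(i)$ A countable intersection of open dense subsets of $\cO$ is dense. In
particular, any $\omega\in\cO$ acquires a given generic property after a change
on a set of arbitrarily small measure.

$(ii)$ Let $\cG$ be open in $\cD$. Suppose that for each pair $(F,c)$ as above
there is $\rho\in\cG$ with $\rho=1$ on $F$ and $\int_\Omega\rho<c$. Then
$\{\omega\in\cO\mid\chi_\omega\in\cG\}$ is open and dense.
\end{Lemma}

\begin{proof}
$(i)$ Let $G_1,G_2,\dots$ be open and dense, and fix $\cN(F_0,c_0)$. Given
$(F_{q-1},c_{q-1})$, choose $\cN(F_q',c_q')\subset G_q$ with
$F_q'\supset F_{q-1}$ and $c_q'\leq c_{q-1}$. Then choose a compact set
$F_q\subset\Omega$ whose interior contains $F_q'$, and a number $c_q$, with
$|F_q|<c_q<c_q'$. The increasing union $\omega=\bigcup_qF_q$ is open, and
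$|\omega|\leq c_q$ for every $q$. So $\omega$ lies in every $\cN(F_q',c_q')$,
hence in $\cN(F_0,c_0)$ and in every $G_q$.

$(ii)$ Openness follows from the continuity of $\omega\mapsto\chi_\omega$. Take
$(F,c)$ and $\rho$ as in the statement. Partition $\R^n$ into cubes $Q$ of side
$1/q$. In each cube choose a measurable set which contains $F\cap Q$, lies in
$\Omega\cap Q$, and has measure $\int_{\Omega\cap Q}\rho$. Enlarge the union of
these sets to an open set $\omega_q\subset\Omega$, adding measure less than
$1/q$. Testing against $C_c(\Omega)$, which is dense in $L^1(\Omega)$, shows
that $\chi_{\omega_q}\to\rho$ in $\cD$. For large $q$, we have
$\omega_q\in\cN(F,c)$ and $\chi_{\omega_q}\in\cG$.
\end{proof}

As in \cite[Theorem 4.2]{WX}, we shall use the fact that eigenfunctions are
real analytic in $\Omega$.

\begin{Theorem}\label{generic}
Let $\Omega$ be any bounded domain in $\R^n$.

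$(i)$ Let $n\geq2$ and $\overline{B_R(x_0)}\subset\Omega$. For all $h$ in a
dense $G_\delta$ subset of $\{h\in C^\infty(\mathbb S^{n-1})\mid0<h<R\}$,
condition (D3) is satisfied by
$$\omega_h=\{x_0+s\eta\mid\eta\in\mathbb S^{n-1},\ 0\leq s<h(\eta)\}.$$

$(ii)$ A generic $\omega\in\cO$ satisfies (D3). If $n\geq2$, it also satisfies
(D4).
\end{Theorem}

\begin{proof}
There are countably many minors, so for (D3) it is enough to treat one. Fix
$i_1<\dots<i_r$ and $j_1<\dots<j_r$, and let $\Xi(x)$ be the $r\times r$ matrix
with entries $\xi_{i_\alpha}(x)\xi_{j_\beta}(x)$. The minor in question is
$\det\int_\omega\Xi$.

\step{Step 1. Every nonempty open set $V\subset\Omega$ contains distinct points
$x_1,\dots,x_r$ such that $\sum_q\Xi(x_q)$ is invertible.}

The determinant of this sum is
$\det(\xi_{i_\alpha}(x_q))\det(\xi_{j_\beta}(x_q))$. Both factors are analytic
on the connected set $\Omega^r$. Neither is identically zero, since the
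eigenfunctions are linearly independent. So their product is nonzero at some
point of $V^r$. The coordinates of such a point are necessarily distinct.

\step{Step 2. Proof of $(i)$.}

Put $K(\eta,t)=\int_0^t\Xi(x_0+s\eta)s^{n-1}ds$ and
$M(h)=\int_{\mathbb S^{n-1}}K(\eta,h(\eta))\,d\eta$, so that
$M(h)=\int_{\omega_h}\Xi$. The admissible functions $h$ form an open convex set
in a Fr\'echet space. On this set $\det M$ is continuous. It is also analytic
along segments, because $\Xi$ extends holomorphically to a complex neighborhood
of $\overline{B_R(x_0)}$. Hence it is either nonzero on an open dense subset or
identically zero.

Suppose the latter. By dominated convergence, $\det M(h)=0$ for every
measurable $h$ with values in $[0,R]$. Take finitely many points
$(\eta_q,t_q)\in\mathbb S^{n-1}\times[0,R]$ and numbers $b_q>0$. Choose
disjoint subsets of the sphere which have measures $\e b_q$ and shrink to
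$\eta_q$ as $\e\to0$. Let $h_\e$ be $t_q$ on the $q$-th subset and $0$
elsewhere. Then $M(h_\e)/\e\to\sum_qb_qK(\eta_q,t_q)$. So the polynomial
$\det\sum_qb_qK(\eta_q,t_q)$ vanishes for all positive $b_q$, and hence for all
real $b_q$.

Thus every matrix in the linear span of the values of $K$ is singular. This
span is closed, so it contains $\partial_tK(\eta,t)=t^{n-1}\Xi(x_0+t\eta)$ for
$0<t<R$. This contradicts Step 1 with $V=B_R(x_0)\setminus\{x_0\}$.

\step{Step 3. A generic $\omega\in\cO$ satisfies (D3).}

The set $\cG=\{\rho\in\cD\mid\det\int_\Omega\rho\,\Xi\neq0\}$ is open. Given
$(F,c)$, apply Step 1 with $V=\Omega\setminus F$. If $U\subset V$ is the union
of the balls of a small common radius centered at the points $x_q$, then
$\int_U\Xi$ is invertible. So $\det(\int_F\Xi+t\int_U\Xi)$ is a nonzero
polynomial in $t$. For small $t>0$, the function $\rho=\chi_F+t\chi_U$ meets
the requirements of Lemma \ref{baire}$(ii)$.

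\step{Step 4. If $n\geq2$, a generic $\omega\in\cO$ satisfies (D4).}

We may suppose that $\sum_{\lambda\in\sigma}1/\lambda<\infty$. Comparison with
a cube inside $\Omega$ gives $\lambda_i\leq Ci^{2/n}\leq Ci$. Hence
$\sum_{\lambda\in\sigma}d(\lambda)/\lambda=\infty$, and the multiplicities are
unbounded. Fix $j,r\in\N$. Let $\cG$ be the open set of those $\rho\in\cD$
which satisfy $\|P_\lambda(\rho\xi_j)\|<e^{-\lambda^2}$ for some
$\lambda\in\sigma$ with $d(\lambda)\geq r$. It suffices to check the hypothesis
of Lemma \ref{baire}$(ii)$.

Let $(F,c)$ be given. The zero set of $\xi_j$ has measure zero. So the open set
$\{x\in\Omega\setminus F\mid\xi_j(x)\neq0\}$ contains finitely many disjoint
closed balls of total measure greater than $|\Omega|-c$. On such a ball, with
center $x'$ and radius $R'$, put $s(x)=R'^2-|x-x'|^2$. Choose
$\theta\in C^2(\R^n)$ which vanishes outside the balls, is positive in their
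interiors, equals $s^3$ inside each ball near its boundary, and satisfies
$$
\max\theta<1,\qquad\int\theta>|\Omega|-c.
$$
Let $\zeta=0$ outside the balls, and inside them let
$$
\zeta=\xi_j^{-1}\Delta(\theta\xi_j)
=\Delta\theta+2\xi_j^{-1}\nabla\xi_j\cdot\nabla\theta-\lambda_j\theta.
$$
This function is bounded. In a thin inner layer along the boundary of each
ball, $\zeta=6s|\nabla s|^2+O(s^2)\geq0$. On the rest of the ball, $\theta$ has
a positive lower bound. Consequently, for all large $\lambda$, the function
$$\rho=1-\theta-\zeta/\lambda$$
belongs to $\cD$, equals $1$ on $F$, and has $\int_\Omega\rho<c$. Moreover,
$$
\rho\xi_j=\xi_j-\lambda^{-1}(\Delta+\lambda)(\theta\xi_j),
\qquad\theta\xi_j\in C_c^2(\Omega).
$$
Take a large $\lambda\in\sigma$ with $\lambda\neq\lambda_j$ and
$d(\lambda)\geq r$. Integration by parts gives $P_\lambda(\rho\xi_j)=0$, so
$\rho\in\cG$.
\end{proof}

\begin{Theorem}\label{every}
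Let $\Omega$ be regular and $m=k=\infty$. For a generic $\omega\in\cO$, the
following holds for every sequence $a$ satisfying (A).

$(i)$ For each $y_0\neq0$, optimal controls exist. Outside a finite set of
indices, their components are uniquely determined and bang-bang.

$(ii)$ For all $y_0$ in an open dense subset of $L^2(\Omega)$, the optimal
control is unique and bang-bang.

\noindent If $n\geq2$ and $\sum_{\lambda\in\sigma}1/\lambda=\infty$, the same is
true for the smooth sets $\omega_h$ given by Theorem \ref{generic}$(i)$.
\end{Theorem}

\begin{proof}
Theorem \ref{obs} gives (O). For $n\geq2$, combine Theorems \ref{generic} and
\ref{multiple}. For $n=1$, (D1) holds, and a generic $\omega$ satisfies (D3),
hence (D2). So Theorem \ref{main} applies.
\end{proof}

\begin{Remark}\rm
$(i)$ Generic smooth domains have simple spectrum \cite{Mich,Uhl}. For an
explicit example of (D1) and (D2) with $m=k=\infty$, take
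$\Omega=\prod_{q=1}^n(0,L_q)$, where the numbers $L_q^{-2}$ are rationally
independent, and take $\omega=\kappa\Omega$. In the basis of products of sines,
each $\la\chi_\omega\xi_i,\xi_j\ra$ is a product of factors
$2\int_0^\kappa\sin(\pi\alpha x)\sin(\pi\beta x)\,dx$ with $\alpha,\beta\in\N$.
These are nonzero entire functions of $\kappa$. So (D2) holds for all but
countably many $\kappa\in(0,1)$.

$(ii)$ The series $\sum_{\lambda\in\sigma}1/\lambda$ diverges if $n\geq2$ and
the multiplicities are bounded. It also diverges for $(0,\pi)^n$ with
$n\geq2$, because $\sigma$ then contains $q+n-2$ for every prime
$q\equiv1\pmod4$.

$(iii)$ In Theorem \ref{multiple}$(i)$, (D3) cannot be replaced by (D2). Let
$\Omega=(0,\pi)^2$, with the basis
$\xi_{\alpha\beta}=\frac2\pi\sin\alpha x_1\sin\beta x_2$ and the bounds
$a_{\alpha\beta}=(\alpha^2+\beta^2)^{-1}$. As in $(i)$, choose
$\omega=\kappa\Omega$ satisfying (D2). Condition (O) holds by
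Theorem \ref{obs}. Let $(\Gamma f)(x_1,x_2)=f(x_2,x_1)$, and take $y_0\neq0$
with $\Gamma y_0=-y_0$. If $u$ is optimal, then so are $-\Gamma u$ and
$(u-\Gamma u)/2$. The last control has zero component along every
$\xi_{\alpha\alpha}$.
\end{Remark}

On an interval, (O) can be decided explicitly by the moment method. We use the
following result of Fattorini and Russell \cite{FR1,FR2}: {\it for each $T>0$
there are $q_i\in L^2(0,T)$ with $\int_0^Tq_i(t)e^{-l^2t}dt=\delta_{il}$ for
all $i,l\in\N$, and with $\|q_i\|_{L^2}\leq C_{T,\e}e^{\e i^2}$ for every
$\e>0$.} The same holds with $L^\infty$ in place of $L^2$. To see this, take
the functions for the time $T/2$, convolve them with $\chi_{(0,T/2)}$, and
divide the $i$-th one by $\int_0^{T/2}e^{-i^2t}dt$.

\begin{Theorem}\label{oneD}
Let $\Omega=(0,\pi)$, $\xi_i=\sqrt{2/\pi}\sin ix$ and $m=\infty$.

$(i)$ Assume (D2). Then (O) is equivalent to
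\begin{equation}\label{crit}
\lim_{i\to\infty}i^{-2}\ln p(\xi_i)=0.
\end{equation}
If (\ref{crit}) fails, some $y_0\neq0$ has an optimal control which is not
bang-bang.

$(ii)$ Suppose that $k<\infty$, or that $k=\infty$ and
$j^{-2}\ln(1/a_j)\to\infty$. Then a generic $\omega\in\cO$ satisfies (D2) and
violates (\ref{crit}).
\end{Theorem}

\begin{proof}
$(i)$ Integrate $\la\chi_\omega e^{t\Delta}f,\xi_j\ra$ against $q_i$. Take
absolute values, multiply by $a_j$, and sum over $j$. This gives
\begin{equation}\label{coef}
|\la f,\xi_i\ra|\,p(\xi_i)\leq C_{T,\e}e^{\e i^2}\int_0^Tp(e^{t\Delta}f)\,dt.
\end{equation}
By (D2), $p(\xi_i)>0$. If (\ref{crit}) holds, then $p(\xi_i)\geq c\,e^{-Ti^2/4}$
for some $c>0$. So (O) follows from (\ref{coef}) with $\e=T/4$ and from
$\|e^{T\Delta}f\|\leq\sum_ie^{-Ti^2}|\la f,\xi_i\ra|$.

Suppose that (\ref{crit}) fails. Since $p(\xi_i)$ is bounded, there are $s>0$
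and an infinite set $I\subset\N$ with $p(\xi_i)\leq e^{-2si^2}$ for $i\in I$.
Put
$$y_0=\sum_{i\in I}p(\xi_i)e^{si^2}\xi_i\in L^2(\Omega).$$
By (\ref{coef}) with $T=2s$ and $\e=s/2$, a positive multiple of $y_0$
satisfies (\ref{polar}) at time $2s$. So $y_0\in X_{2s}$. On the other hand,
for $i\in I$,
$$
\la y_0,e^{(s/2)\Delta}\xi_i\ra=p(\xi_i)e^{si^2/2},\qquad
\int_0^{s/2}p(e^{t\Delta}\xi_i)\,dt\leq\frac s2\,p(\xi_i).
$$
So $y_0\notin X_{s/2}$. Hence (O) fails, and Lemma \ref{converse} provides an
optimal control which is not bang-bang.

$(ii)$ Condition (D2) is generic by Theorem \ref{generic}. Fix $L\in\N$, and
let $\cG$ be the set of $\rho\in\cD$ such that
$\sum_{j\leq k}a_j|\la\rho\xi_i,\xi_j\ra|<e^{-i^2}$ for some $i\geq L$. For
each $i$ the series converges uniformly on $\cD$, so $\cG$ is open. As $L$ is
arbitrary, it suffices to check the hypothesis of Lemma \ref{baire}$(ii)$.

Given $(F,c)$, choose a compact set $K$ with $|K|>\pi-c$ and a number
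$\e\in(0,1/2)$ such that $K+[-3\pi\e,3\pi\e]\subset(0,\pi)\setminus F$. For
$i\geq1/\e$, let $\mu$ be the convolution of the probability measures
$$
\tfrac12\bigl(\delta_{\pi/(2l)}+\delta_{-\pi/(2l)}\bigr),
\qquad l\in\N,\ |l-i|\leq\e i.
$$
There are at most $3\e i$ factors, each supported in $[-\pi/i,\pi/i]$. So $\mu$
is supported in $[-3\pi\e,3\pi\e]$. The function $\rho=1-\chi_K*\mu$ therefore
lies in $\cD$, equals $1$ on $F$, and has integral $\pi-|K|<c$.

The Fourier transform of $\mu$ vanishes at each of the above integers $l$, so
$\int_0^\pi\rho(x)\cos lx\,dx=0$ for these $l$. Since
$2\sin ix\sin jx=\cos(i-j)x-\cos(i+j)x$, we get $\la\rho\xi_i,\xi_j\ra=0$ for
$j\leq\e i$. Thus
$$
\sum_{j\leq k}a_j|\la\rho\xi_i,\xi_j\ra|
\leq\Bigl(\sum_{\e i<j\leq k}a_j^2\Bigr)^{1/2}.
$$
For large $i$, the last sum is either empty or has all
$a_j\leq e^{-2j^2/\e^2}$. The right side is then $O(e^{-2i^2})$, and
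$\rho\in\cG$ once $i$ is large enough.
\end{proof}

\begin{Remark}\rm
Three questions are not settled here. $(i)$ We do not know whether, under the
hypotheses of Theorem \ref{multiple}$(ii)$, the bang-bang property can actually
fail at some initial state. $(ii)$ Theorem \ref{main} applies to every sequence
$a$, but the explicit conditions of Theorems \ref{obs} and \ref{oneD}$(ii)$
leave a gap, which contains $a_j=e^{-\lambda_j}$. $(iii)$ We do not know
whether $\sum_{\lambda\in\sigma}1/\lambda=\infty$ for every bounded domain with
$n\geq2$. If so, (D4) is automatic, and Theorem \ref{every} holds with smooth
control regions in every such regular domain.
\end{Remark}

\end{document}
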